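# Sliced-Wasserstein Flows: A Short Construction via Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liutkus, Şimşekli, Majewski, Durmus and Stöter proved that the entropy-regularized sliced-Wasserstein functional admits a generalized minimizing movement whose densities are bounded and solve a nonlinear Fokker–Planck equation. We give a short, self-contained proof of this theorem. Completing a square shows that each implicit time step solves an entropy-penalized barycenter problem for two measures. One competitor in that problem yields the density bound, and another yields the equation. The argument needs no Kantorovich duality, Monge–Ampère equation, smoothing, or differentiability of a transport distance. It covers every target measure on the unit ball and lowers the growth factor of the density from $e^{d\sqrt d\,t}$ to $e^t$. As a complement, we give a short proof of the accompanying finite-time error bound.

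## 1. Introduction

A generative model turns samples from a simple measure $\mu_0$ into approximate samples from a target $\nu$. Liutkus et al. (2019) do this by following the Wasserstein gradient flow of a sliced transport cost penalized by entropy. Their method rests on their Theorem 2, which constructs the flow by the implicit scheme of Jordan et al. (1998) and identifies the partial differential equation (PDE) that it solves. The precise version, in their supplement, also bounds the densities in $L^\infty$, both for one time step and along the flow.

The original proof takes its hardest parts from Bonnotte (2013): the density bound for smooth positive data, the differentiability of the transport distances, and the passage to the limit in the drift. It then removes the smoothness of the data by mollification and weak-star compactness. Density bounds of this kind are usually proved by establishing regularity of the Kantorovich potentials and evaluating a Monge–Ampère equation at a maximum point, as in Carrillo & Santambrogio (2018). For the flow without entropy, Cozzi & Santambrogio (2026) still quote Bonnotte's construction, with growth factor $e^{\sqrt d\,t}$. A recent explicit Euler construction (arXiv:2612.44910, Appendix F) also concerns the flow without entropy, and does not use the minimizing movement scheme.

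In this study, we derive both the density bound and the PDE from one inequality. When the one-dimensional optimal couplings are frozen, the sliced cost becomes an ordinary quadratic cost. A minimizer of the implicit step therefore also minimizes the sum of the entropy and a cost that is *linear* in a coupling (Lemma 1). Moving mass out of the region where the density is too large gives the bound (Lemma 2). Moving mass along a vector field gives the PDE (Lemma 3).

Several ingredients have earlier sources. Freezing the couplings underlies the semiconcavity of the sliced cost, and our map $b_\mu$ below is a gradient step considered by Vauthier et al. (2025). Entropy-penalized barycenters were introduced by Bigot et al. (2019). Carlier et al. (2021) proved a maximum principle for them, starting from a characterization by Kantorovich potentials, and Lemma 2 is a principle of that type. Our direct proof of it combines the modification of a plan on a superlevel set, due to Otto and used by Agueh (2005, Proposition 2.2), with the injectivity estimate for displacement interpolation (McCann, 1997; see also Brizzi et al., 2024). The variation along vector fields and the summation in time are those of Jordan et al. (1998). Our contribution is the reduction of the sliced step to a barycenter problem and the elementary proof that results. No theorem from these works is assumed.

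## 2. Technical Background

Throughout, $\Omega=\overline B(0,r)\subset\mathbb R^d$. We write $\mathcal P(\Omega)$ for the probability measures on $\Omega$ and $|A|$ for the Lebesgue measure of $A$.

### 2.1. Wasserstein distance and optimal plans

The squared distance $\mathcal W_2^2(\mu,\mu')$ is the least value of $\mathbb E\|X-X'\|^2$ over $X\sim\mu$, $X'\sim\mu'$. The negative entropy is $\mathcal H(\mu)=\int\rho\log\rho$ if $\mu$ has a density $\rho$, and $+\infty$ otherwise. We use four textbook facts (Santambrogio, 2015, Chapters 1, 2, 5 and 7).

- **(F1)** The space $(\mathcal P(\Omega),\mathcal W_2)$ is compact, and its convergence is weak convergence. On it, $\mathcal H$ is lower semicontinuous and at least $-\log|\Omega|$.
- **(F2)** Two measures of equal finite mass on $\Omega$ have an optimal plan for the quadratic cost. Any two points $(y,z),(y',z')$ of its support satisfy $\langle y-y',z-z'\rangle\ge0$.
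- **(F3)** Two joint laws with a common marginal can be realized on one probability space so that the corresponding variables coincide (gluing).
- **(F4)** Let $\alpha,\beta$ be compactly supported probability measures on $\mathbb R$, with $\alpha$ atomless. The distribution function $F_\alpha$ sends $\alpha$ to the uniform law on $[0,1]$. If $F_\beta^{-1}$ is the quantile function of $\beta$, then $F_\beta^{-1}\circ F_\alpha$ transports $\alpha$ optimally to $\beta$.

### 2.2. Minimizing movements

Let $\mathcal F$ be a functional on $\mathcal P(\Omega)$ and let $h>0$. A *step from* $\mu_-$ is a minimizer over $\mathcal P(\Omega)$ of
$$
\mathcal G(\mu)=\mathcal F(\mu)+\frac1{2h}\mathcal W_2^2(\mu,\mu_-).
$$
A *discrete trajectory* is a curve $\mu^h_t=\mu_{(\lfloor t/h\rfloor)}$, where $\mu_{(0)}=\mu_0$ and each $\mu_{(k)}$ is a step from $\mu_{(k-1)}$. A curve $(\mu_t)_{t\ge0}$ is a *generalized minimizing movement* if there are discrete trajectories with $h_n\to0$ and $\mu^{h_n}_t\to\mu_t$ for every $t\ge0$.

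### 2.3. Sliced-Wasserstein distance

Let $\theta^*(x)=\langle\theta,x\rangle$, and let $\mathrm d\theta$ be the uniform probability measure on $\mathbb S^{d-1}$, so that $\int\theta\theta^{\top}\mathrm d\theta=I/d$. We use the standard definition (Bonnotte, 2013),
$$
\mathcal{SW}_2^2(\mu,\nu)=\int\mathcal W_2^2(\theta^*_\#\mu,\theta^*_\#\nu)\,\mathrm d\theta .
$$
For $\nu\in\mathcal P(\overline B(0,1))$ and absolutely continuous $\mu$, set
$$
q^\mu_\theta(x)=F^{-1}_{\theta^*_\#\nu}\bigl(F_{\theta^*_\#\mu}(\langle\theta,x\rangle)\bigr),
\qquad
v(x,\mu)=\int\bigl(q^\mu_\theta(x)-\langle\theta,x\rangle\bigr)\,\theta\,\mathrm d\theta. \tag{1}
$$
Quantiles are taken in $[-1,1]$, so $q^\mu_\theta(x)$ is a Borel function of $(\theta,x)$ bounded by $1$. The Kantorovich potential $\psi_\theta$ from $\theta^*_\#\mu$ to $\theta^*_\#\nu$ satisfies $\psi_\theta'(\langle\theta,x\rangle)=\langle\theta,x\rangle-q_\theta^\mu(x)$ for $\mu$-almost every $x$. Thus (1) is the drift $-\int\psi'_\theta(\langle\theta,x\rangle)\theta\,\mathrm d\theta$ of Liutkus et al. Potentials play no further role.

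## 3. Regularized Sliced-Wasserstein Flows

### 3.1. Construction of the gradient flow

From now on,
$$
\mathcal F(\mu)=\tfrac12\mathcal{SW}_2^2(\mu,\nu)+\lambda\mathcal H(\mu).
$$
The main result is the following.

**Theorem 1.** *Let $\nu$ be any probability measure on $\overline B(0,1)$, let $\lambda>0$ and $r\ge\sqrt d$, and let $\mu_0\in\mathcal P(\Omega)$ have a density $\rho_0\in L^\infty(\Omega)$.*

*(i) For every $h>0$ there is a step from $\mu_0$. Every such step has a density $\rho$ with*
$$\|\rho\|_\infty\le(1+h/d)^d\,\|\rho_0\|_\infty .$$

*(ii) There is a generalized minimizing movement starting at $\mu_0$. Every such movement has densities $\rho_t$ with*
$$\|\rho_t\|_\infty\le e^t\|\rho_0\|_\infty\qquad\text{for all }t\ge0.$$

*(iii) Every such movement is a weak solution of*
$$
\partial_t\rho_t=-\operatorname{div}(v_t\rho_t)+\lambda\Delta\rho_t,\qquad v_t=v(\cdot,\mu_t),
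$$
*with no flux through $\partial\Omega$. That is,*
$$
\int_0^\infty\!\!\int_\Omega\bigl(\partial_t\xi+\langle v_t,\nabla\xi\rangle+\lambda\Delta\xi\bigr)\,\mathrm d\mu_t\,\mathrm dt=-\int_\Omega\xi(0,\cdot)\,\mathrm d\mu_0 \tag{2}
$$
*for every smooth $\xi$ on $[0,\infty)\times\Omega$ that vanishes for large $t$ and has zero normal derivative on $\partial\Omega$.*

The three parts contain the three theorems that make up the precise form of Theorem 2 of Liutkus et al. (2019). There, $\nu$ has a smooth positive density, $r>\sqrt d$, and the factors in (i) and (ii) are $(1+h/\sqrt d)^d$ and $e^{d\sqrt d\,t}$. Theorem 1 also allows the empirical targets on which the algorithm is run. The proof is in Section S1.

**Remark on the weak formulation.** The signs in (2) are those of the PDE in the main text of Liutkus et al.; its restatement in their supplement has sign misprints. Our test functions include all those compactly supported in $[0,\infty)\times\operatorname{int}\Omega$. Some boundary restriction is necessary. Without one, (2) would give $\frac{\mathrm d}{\mathrm dt}\int\frac12\|x\|^2\mathrm d\mu_t\ge\lambda d-r(1+r)$ for all time, which is impossible on a ball when $\lambda$ is large.

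### 3.2. Finite-time analysis

The second result of Liutkus et al., their Theorem 3, is independent of the first and is set on $\mathbb R^d$. In this subsection and in Section S2, $\mu_t$ is the law of a strong solution, assumed to exist, of
$$
\mathrm dX_t=v_t(X_t)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dW_t,\qquad v_t=v(\cdot,\mu_t),\qquad \mathbb E\|X_0\|^2<\infty .
$$
The measure $\bar\mu_{kh}$ is the law of $\bar X_k$, where
$$
\bar X_{k+1}=\bar X_k+h\,\hat v_k(\bar X_k,\bar\mu_{kh})+\sqrt{2\lambda}\,(W_{(k+1)h}-W_{kh}),\qquad \bar X_0=X_0 .
$$
The estimators $\hat v_k$ depend on random directions that are independent of $(X_0,W)$. Write $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$. Of their remaining hypotheses we need only the following:
$$
\begin{gathered}
\|v_t(x)-v_{t'}(x')\|\le L(\|x-x'\|+|t-t'|),\qquad\|v_t(0)\|\le B,\\
\|\hat v_k(x,\mu)-\hat v_k(x',\mu')\|\le L(\|x-x'\|+\|\mu-\mu'\|_{\rm TV}),\\
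\mathbb E\,\hat v_k(x,\mu_t)=v_t(x),\qquad
\mathbb E\|\hat v_k(x,\mu_t)-v_t(x)\|^2\le2\delta(L^2\|x\|^2+B^2).
\end{gathered}\tag{3}
$$

**Theorem 2.** *Assume (3). Let $T=Kh$ and $D=B^2+L^2\sup_{t\le T}\mathbb E\|X_t\|^2$. Then, with $C_1=4D+1$, $C_2=2D$ and $\delta_\lambda=e^{L^2T/(4\lambda)}$,*
$$
\|\bar\mu_{Kh}-\mu_T\|_{\rm TV}^2\le\delta_\lambda\left\{\frac{L^2K}{2\lambda}\Bigl(\frac{C_1h^3}3+2\lambda dh^2\Bigr)+\frac{C_2\delta Kh}{4\lambda}\right\}. \tag{4}
$$

This implies their Theorem 3 as stated in their main text, and it holds for every $\lambda>0$. We do not claim the particular constants printed in their supplement. The value $\delta_\lambda=(1-L^2T/(8\lambda))^{-1}$ given there comes from using Pinsker's inequality with $1/4$ in place of $1/2$. With $1/2$, that argument requires $\lambda>L^2T/4$ and gives $2(1-L^2T/(4\lambda))^{-1}$, which exceeds our $\delta_\lambda$.

## 4. Conclusion and Future Directions

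The density bound and the PDE both follow from the fact that a regularized sliced-Wasserstein step is a penalized barycenter of two measures. This also explains the condition on the radius: the second measure lies in $\overline B(0,\sqrt d)$, and the domain must contain it. The proof uses the distribution of the directions only through $\int\theta\theta^\top\mathrm d\theta=I/d$, so it applies unchanged to any distribution with that property, including finitely supported ones. We have not addressed uniqueness of the flow or convergence of its particle approximation.

---

# Supplementary Document

## S1. Proof of Theorem 1

### S1.1. One step

Fix $h>0$ and $\mu_-\in\mathcal P(\Omega)$ with bounded density $\rho_-$. Projections do not increase $\mathcal W_2$, so $\mathcal{SW}_2(\cdot,\nu)$ is $1$-Lipschitz for $\mathcal W_2$. By (F1), $\mathcal G$ has a minimizer. Let $\mu$ be any minimizer. Since $\mathcal G(\mu)\le\mathcal G(\mu_-)<\infty$, it has a density $\rho$ of finite entropy.

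Write $q_\theta=q^\mu_\theta$ and define
$$
b_\mu(u)=d\int q_\theta(u)\,\theta\,\mathrm d\theta,\qquad\text{so that}\qquad v(u,\mu)=\frac{b_\mu(u)-u}{d}.
$$
Expanding the square gives, for all $x\in\mathbb R^d$ and $u\in\Omega$,
$$
\int\bigl(\langle\theta,x\rangle-q_\theta(u)\bigr)^2\mathrm d\theta=\frac{\|x-b_\mu(u)\|^2}{d}+R(u),
\qquad R(u)=\int q_\theta(u)^2\,\mathrm d\theta-\frac{\|b_\mu(u)\|^2}d. \tag{S1}
$$
Taking $x=b_\mu(u)$ shows that $R\ge0$. Since $|q_\theta|\le1$, it follows that $\|b_\mu\|\le\sqrt d\le r$. Thus $b_\mu$ takes values in $\Omega$.

Let $(X,Y)$ be an optimal coupling of $\mu$ and $\mu_-$. Put $Z=b_\mu(X)$, let $\gamma$ be the law of $(X,Y,Z)$, and set
$$
c(x,y,z)=\frac{\|x-y\|^2}{2h}+\frac{\|x-z\|^2}{2d}.
$$

**Lemma 1.** *Let $\gamma'\in\mathcal P(\Omega^3)$ have the same $y$-marginal and the same $z$-marginal as $\gamma$, and let $\mu'$ be its $x$-marginal. Then*
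$$
\int c\,\mathrm d\gamma+\lambda\mathcal H(\mu)\le\int c\,\mathrm d\gamma'+\lambda\mathcal H(\mu').
$$

*Proof.* Let $(X',Y',Z')\sim\gamma'$. Since $Z'$ has the law of $b_\mu(X)$, by (F3) we may assume that $Z'=b_\mu(U)$ with $U\sim\mu$. The pair $(X',Y')$ couples $\mu'$ and $\mu_-$. By (F4), the pair $(\langle\theta,X'\rangle,q_\theta(U))$ couples $\theta^*_\#\mu'$ and $\theta^*_\#\nu$. Hence (S1) gives
$$
\mathcal G(\mu')\le\int c\,\mathrm d\gamma'+\lambda\mathcal H(\mu')+\frac12\int R\,\mathrm d\mu .
$$
For the triple $(X,Y,Z)$ and $U=X$, all these couplings are optimal, so equality holds. The claim now follows from $\mathcal G(\mu)\le\mathcal G(\mu')$. ∎

Lemma 1 allows the *joint* law of $y$ and $z$ to change. The next proof uses this freedom.

**Lemma 2.** *Almost everywhere, $\rho\le M:=(1+h/d)^d\|\rho_-\|_\infty$.*

*Proof.* Put $a=h/d$. For $y,z\in\Omega$, the function $c(\cdot,y,z)$ is smallest at
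$$
m(y,z)=\frac{y+az}{1+a}\in\Omega,\qquad\text{where it equals}\quad\frac{\|y-z\|^2}{2(d+h)}.
$$
Suppose that $A=\{\rho>M\}$ has positive measure.

(1) *The competitor.* Let $\gamma_A$ be the restriction of $\gamma$ to $\{x\in A\}$. Let $\pi$ be an optimal plan between the $y$-marginal and the $z$-marginal of $\gamma_A$, and let $\tilde\gamma$ be the image of $\pi$ under $(y,z)\mapsto(m(y,z),y,z)$. Then
$$
\int c\,\mathrm d\tilde\gamma=\int\frac{\|y-z\|^2}{2(d+h)}\,\mathrm d\pi\le\int\frac{\|y-z\|^2}{2(d+h)}\,\mathrm d\gamma_A\le\int c\,\mathrm d\gamma_A .
$$
For $0<\varepsilon\le1$, the probability measure $\gamma+\varepsilon(\tilde\gamma-\gamma_A)$ is admissible in Lemma 1 and costs no more than $\gamma$. Therefore
$$
\mathcal H\bigl(\mu+\varepsilon(m_\#\pi-\mu|_A)\bigr)\ge\mathcal H(\mu). \tag{S2}
$$

(2) *The relocated mass has density at most $M$.* By (F2), any two points of the support of $\pi$ satisfy
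$$
\|y-y'\|\le\|(y-y')+a(z-z')\|=(1+a)\,\|m(y,z)-m(y',z')\| .
$$
So on this support $y=\ell(m(y,z))$, where $\ell$ is a $(1+a)$-Lipschitz map on the compact set $S=m(\operatorname{supp}\pi)$. Such a map multiplies volumes by at most $(1+a)^d$. The $y$-marginal of $\pi$ is at most $\mu_-$, so for every compact set $E$,
$$
m_\#\pi(E)\le\mu_-\bigl(\ell(E\cap S)\bigr)\le\|\rho_-\|_\infty(1+a)^d|E|=M|E| .
$$
By inner regularity, $m_\#\pi$ has a density $\sigma\le M$.

(3) *The entropy decreases.* Let $g=\sigma-\rho\mathbf 1_A$ and $f(s)=s\log(s/M)-s$. On probability densities, $\int f(\cdot)$ differs from $\mathcal H$ by a constant. By (S2), the quotients
$$
\frac{f(\rho+\varepsilon g)-f(\rho)}{\varepsilon}
$$
have nonnegative integrals. The quotient at $\varepsilon=1$ is integrable, because $0\le\rho+g\le2M$ and $\mathcal H(\mu)<\infty$. As $\varepsilon\downarrow0$, convexity of $f$ makes the quotients decrease to $g\log(\rho/M)$, read as $0$ where $g=0$. Monotone convergence gives
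$$
\int_\Omega g\log(\rho/M)\ge0 .
$$
But on $A$ we have $g<0<\log(\rho/M)$, and off $A$ we have $\log(\rho/M)\le0\le g$. The integral is therefore negative, possibly $-\infty$. This is a contradiction. ∎

This proves part (i). For smooth $\zeta$ on $\Omega$, write
$$
\Lambda(\mu,\zeta)=\int\bigl(\langle v(\cdot,\mu),\nabla\zeta\rangle+\lambda\Delta\zeta\bigr)\,\mathrm d\mu .
$$

**Lemma 3.** *If $\zeta$ is smooth on $\Omega$ and has zero normal derivative on $\partial\Omega$, then*
$$
\Bigl|\int\zeta\,\mathrm d\mu-\int\zeta\,\mathrm d\mu_--h\Lambda(\mu,\zeta)\Bigr|\le\tfrac12\|\nabla^2\zeta\|_\infty\,\mathcal W_2^2(\mu,\mu_-).
$$

*Proof.* The field $\nabla\zeta$ is tangent to $\partial\Omega$, so its flow $(\Phi_\varepsilon)_{\varepsilon\in\mathbb R}$ consists of diffeomorphisms of $\Omega$. By change of variables,
$$
\mathcal H\bigl((\Phi_\varepsilon)_\#\mu\bigr)=\mathcal H(\mu)-\mathbb E\log\det\nabla\Phi_\varepsilon(X).
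$$
Apply Lemma 1 to the law of $(\Phi_\varepsilon(X),Y,Z)$. It shows that the smooth function
$$
\varepsilon\mapsto\mathbb E\bigl[c(\Phi_\varepsilon(X),Y,Z)-\lambda\log\det\nabla\Phi_\varepsilon(X)\bigr]
$$
is minimal at $0$, so its derivative vanishes there. Since $(Z-X)/d=v(X,\mu)$, this says
$$
\mathbb E\langle X-Y,\nabla\zeta(X)\rangle=h\Lambda(\mu,\zeta).
$$
By Taylor's formula, the left side differs from $\mathbb E[\zeta(X)-\zeta(Y)]$ by at most $\frac12\|\nabla^2\zeta\|_\infty\mathbb E\|X-Y\|^2$. ∎

### S1.2. The minimizing movement

By part (i), discrete trajectories exist for every $h$, and each of them satisfies
$$
\mu_t^h\le(1+h/d)^{d\lfloor t/h\rfloor}\|\rho_0\|_\infty\,\mathrm dx\le e^t\|\rho_0\|_\infty\,\mathrm dx. \tag{S3}
$$
Let $w_k=\mathcal W_2(\mu_{(k)},\mu_{(k-1)})$. Comparing a step with its starting point gives $w_k^2\le2h(\mathcal F(\mu_{(k-1)})-\mathcal F(\mu_{(k)}))$. Put $C=2(\mathcal F(\mu_0)+\lambda\log|\Omega|)$. Summation, followed by the triangle and Cauchy–Schwarz inequalities, yields
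$$
\sum_{k\ge1}w_k^2\le Ch,\qquad\mathcal W_2^2(\mu^h_s,\mu^h_t)\le C(|t-s|+h). \tag{S4}
$$
By (F1) and a diagonal argument, there is a sequence $h_n\to0$ along which $\mu_t^{h_n}$ converges for all rational $t\ge0$. By (S4), $(\mu_t^{h_n})_n$ is then Cauchy, hence convergent, for every $t\ge0$. So a generalized minimizing movement exists.

The bound (S3) passes to every weak limit, by testing against nonnegative continuous functions. This proves part (ii).

### S1.3. The continuity equation

**Lemma 4.** *If $\alpha_n\to\alpha$ in $\mathcal P(\Omega)$ and all these measures have densities, then $\Lambda(\alpha_n,\zeta)\to\Lambda(\alpha,\zeta)$ for every smooth $\zeta$.*

*Proof.* By Skorokhod's representation theorem, take $U_n\sim\alpha_n$ and $U\sim\alpha$ with $U_n\to U$ almost surely. Fix $\theta$. The distribution functions $F_{\theta^*_\#\alpha_n}$ converge uniformly to $F_{\theta^*_\#\alpha}$, because the latter is continuous. Hence
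$$
F_{\theta^*_\#\alpha_n}(\langle\theta,U_n\rangle)\to F_{\theta^*_\#\alpha}(\langle\theta,U\rangle)\quad\text{almost surely.}
$$
By (F4), the limit is uniformly distributed. It therefore almost surely avoids the countably many discontinuities of the monotone function $F^{-1}_{\theta^*_\#\nu}$. Thus $q_\theta^{\alpha_n}(U_n)\to q_\theta^\alpha(U)$ almost surely. The claim follows by bounded convergence in
$$
\Lambda(\alpha_n,\zeta)=\int\mathbb E\Bigl[\bigl(q^{\alpha_n}_\theta(U_n)-\langle\theta,U_n\rangle\bigr)\langle\theta,\nabla\zeta(U_n)\rangle+\lambda\Delta\zeta(U_n)\Bigr]\mathrm d\theta.\qquad∎
$$

Let $\xi$ be as in part (iii), and write $\xi_t=\xi(t,\cdot)$. For any discrete trajectory, Lemma 3 with $\zeta=\xi_{kh}$ gives
$$
\int\xi_{kh}\,\mathrm d\mu_{(k)}-\int\xi_{(k-1)h}\,\mathrm d\mu_{(k-1)}
=\int_{(k-1)h}^{kh}\!\int\partial_t\xi_t\,\mathrm d\mu^h_t\,\mathrm dt+h\Lambda(\mu_{(k)},\xi_{kh})+O(w_k^2),
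$$
where the implied constant depends only on $\xi$.

Sum over $k\ge1$. The left side telescopes to $-\int\xi_0\,\mathrm d\mu_0$, and the errors total $O(h)$ by (S4). Since $\|v\|\le1+r$, and $\xi$ is smooth and vanishes for large $t$,
$$
\sum_{k\ge1}h\Lambda(\mu_{(k)},\xi_{kh})=\int_h^\infty\Lambda(\mu^h_t,\xi_{h\lfloor t/h\rfloor})\,\mathrm dt=\int_0^\infty\Lambda(\mu^h_t,\xi_t)\,\mathrm dt+O(h).
$$
Consequently,
$$
-\int\xi_0\,\mathrm d\mu_0=\int_0^\infty\Bigl(\int\partial_t\xi_t\,\mathrm d\mu_t^h+\Lambda(\mu_t^h,\xi_t)\Bigr)\mathrm dt+O(h).
$$
Let $h=h_n\to0$ along the trajectories that define the given movement. The integrand is uniformly bounded and vanishes outside a fixed time interval. By part (ii) and Lemma 4, it converges for each $t$ to the same expression with $\mu_t$ in place of $\mu_t^h$. Dominated convergence gives (2), which completes the proof of Theorem 1. ∎

## S2. Proof of Theorem 2

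Like Liutkus et al., we follow Dalalyan (2017) and Raginsky et al. (2017) in comparing laws of paths. We make a single comparison, with no intermediate process, and close it by Grönwall's inequality, a device familiar for McKean–Vlasov equations (Lacker, 2018).

We use the following form of Girsanov's theorem (see Karatzas & Shreve, 1991, Sections 3.5 and 5.3). Let $P,P'$ be the laws on $[0,t]$ of two diffusions with noise $\sqrt{2\lambda}\,\mathrm dW$ and the same square-integrable initial law. Suppose that their drifts $\beta,\beta'$ are nonanticipative and grow at most linearly in the running supremum of the norm of the path. Then
$$
\mathrm{KL}(P\,\|\,P')=\frac1{4\lambda}\,\mathbb E_P\int_0^t\|\beta_s-\beta'_s\|^2\,\mathrm ds .
$$
Pinsker's inequality states that $\|P-P'\|_{\rm TV}^2\le\frac12\mathrm{KL}(P\,\|\,P')$.

By (3), $\|v_t(x)\|\le L\|x\|+B$. Hence $D<\infty$, and $\mathbb E\|v_t(X_t)\|^2\le2D$ for $t\le T$. Put $e_k=\|\bar\mu_{kh}-\mu_{kh}\|^2_{\rm TV}$.

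Condition on all the random directions. The $\bar X_k$ are then the values at times $kh$ of a diffusion whose drift along a path $x$ is $\hat v_k(x_{kh},\bar\mu_{kh})$ on $[kh,(k+1)h)$. Let $P'$ be its law and $P$ the law of $X$. Apply the two results above, then average over the directions using convexity of the squared total variation distance. For $n\le K$, this gives
$$
e_n\le\frac1{8\lambda}\sum_{k<n}\int_0^h\mathbb E\bigl\|v_{kh+s}(X_{kh+s})-\hat v_k(X_{kh},\bar\mu_{kh})\bigr\|^2\,\mathrm ds. \tag{S5}
$$
Write the vector inside the norm as $J_1+J_2+J_3$, where
$$
\begin{aligned}
J_1&=v_{kh+s}(X_{kh+s})-v_{kh}(X_{kh}),\\
J_2&=v_{kh}(X_{kh})-\hat v_k(X_{kh},\mu_{kh}),\\
J_3&=\hat v_k(X_{kh},\mu_{kh})-\hat v_k(X_{kh},\bar\mu_{kh}).
\end{aligned}
$$
The equation for $X$ gives $\mathbb E\|X_{kh+s}-X_{kh}\|^2\le4Ds^2+4\lambda d\,s$. By (3),
$$
\mathbb E\|J_1\|^2\le2L^2(C_1s^2+4\lambda d\,s),\qquad\mathbb E\|J_2\|^2\le C_2\delta,\qquad\|J_3\|^2\le L^2e_k .
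$$
Given the path $X$, the vector $J_1$ is fixed and $J_2$ is centered. Therefore
$$
\mathbb E\|J_1+J_2+J_3\|^2\le2\bigl(\mathbb E\|J_1\|^2+\mathbb E\|J_2\|^2+\mathbb E\|J_3\|^2\bigr).
$$
Let $Q$ be the expression in braces in (4). Substituting these bounds into (S5) gives
$$
e_n\le Q+\frac{L^2h}{4\lambda}\sum_{k<n}e_k .
$$
By induction, $e_n\le Q\,(1+L^2h/(4\lambda))^n$. In particular $e_K\le Q\,e^{L^2T/(4\lambda)}$, which is (4). ∎
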